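# How to estimate a differential operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many passes through a neural network does it take to evaluate a differential operator on it? For the Laplacian, Hutchinson's estimator needs a number of passes that does not depend on the input dimension. For operators of higher order, general-purpose estimators have variance that grows polynomially with the dimension, and the best trade-off between passes and variance has been open.

We show that this trade-off is governed by the singular values of the flattenings of the operator's coefficient tensor. They determine the number of passes up to a polynomial, for every operator of fixed order and every accuracy. In particular, a family of operators has dimension-free estimators if and only if all but boundedly many of these singular values are bounded. Our estimators are unbiased, non-adaptive, and use forward passes only. Our lower bound allows bias, adaptivity, and backpropagation. For every power of the Laplacian we find the whole trade-off up to constant factors.

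The estimators differentiate along random complex directions and cancel large singular values with recursively constructed control variates.

## 1 Introduction

Many training objectives contain derivatives of a model with respect to its input. Score matching contains a Laplacian. The loss of a physics-informed network contains whichever operator appears in the equation being solved. On inputs in $\mathbb R^d$ the $k$th derivative has about $d^k/k!$ distinct entries, so in high dimension these operators are estimated at random.

The unit of cost is a *pass*: one run of Taylor-mode automatic differentiation, which returns the $k$th derivative along a chosen direction. For fixed $k$, a pass costs a constant number of model evaluations. An estimator has two parts:

- a rule for choosing directions, which may be random and may depend on earlier answers; and
- a rule for combining the answers.

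For the Laplacian, one averages second derivatives along random directions [Hut89]. Shi, Hu, Lin and Kawaguchi [SHLK24] gave an estimator for arbitrary operators, which samples one partial derivative at a time. They also showed that their Hutchinson-style construction does not exist for $\sum_i\partial_i^4$, and left variance reduction and the trade-off between cost and variance to future work.

The question is therefore the following. **Given an operator and a target variance, how many passes are necessary, and along which directions?**

We answer it in terms of a list of singular values that depends only on the operator. For operators of fixed order, we prove that:

- this list determines the optimal number of passes up to a polynomial, with no dependence on $d$;
- it determines exactly which families of operators have dimension-free estimators;
- adaptive directions and nonlinear combination rules give no improvement at all; and
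- $\Delta^m$ needs $\Theta(d^{\lfloor m/2\rfloor})$ passes at unit accuracy, whereas averaging independent copies of any constant-cost unbiased estimator needs $\Omega(d^{m-1})$.

For a general operator our upper and lower bounds match only up to a polynomial. Some gap is unavoidable for this list of singular values, because at very high accuracy the problem becomes one of tensor rank. For third-order operators the exponent we obtain is optimal.

### 1.1 Technical overview

This section states the results informally and describes the proofs.

**The setting.** Let $T=D^ku(x)$ be the tensor of $k$th derivatives of a model $u$ at a point $x$. A linear operator of order $k$ has the form $C\cdot T=\sum_\alpha C_\alpha T_\alpha$ for a known symmetric tensor $C$. We want an output $\nu$ such that

$$\mathbb E\,|\nu-C\cdot T|^2\le\varepsilon^2\|T\|_F^2\qquad\text{for every }T. \tag{1}$$

This is the form of Hutchinson's guarantee. It suits neural networks, because bounded spectral norms make $\|T\|_F$ independent of the width and of $d$ (Section 2.2).

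**The spectrum of an operator.** Splitting the $k$ indices of $C$ into two nonempty groups turns it into a matrix, called a flattening. Let $\sigma_i(C)$ be the largest $i$th singular value among these matrices, and put

$$\Phi(C,\varepsilon)=\min_{r\ge0}\left(r+\frac{\sigma_{r+1}(C)^2}{\varepsilon^2}\right).$$

**Theorem** (Informal version of Theorems 2 and 3). *Guarantee (1) requires at least $(\Phi-2)/24$ passes. It can be achieved with $O_k((\Phi+\log 2d)^{k-1})$ passes. For every $r$, it can also be achieved with $(r+2)^{O_k(1)}(1+\sigma_{r+1}(C)^2/\varepsilon^2)$ passes.*

Earlier general methods either evaluate every term or use about $\|C\|_F^2/\varepsilon^2$ passes. The quantity $\|C\|_F^2$ is the sum of *all* squared singular values of a flattening. The table gives examples for $\varepsilon\le1$ and large $d$, up to factors depending on the order.

| Operator | Earlier general bound | Optimal number of passes |
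|---|---|---|
| $\sum_i\partial_i^k$ | $d$ | $\min\{d,\varepsilon^{-2}\}$ |
| $\partial_1\Delta$ | $d$ | $\min\{d,\varepsilon^{-2}\}$ |
| $\Delta^2$ | $d^2$ | $\min\{d^2,\ d+\varepsilon^{-2}\}$ |
| $\Delta^m$ at $\varepsilon=1$ | $d^m$ | $d^{\lfloor m/2\rfloor}$ |

**Estimating along complex directions.** Draw independent complex Gaussian vectors $g_2,\dots,g_k$, and contract their conjugates into $C$ to get a vector $w$. Then $T\cdot(w\otimes g_2\otimes\dots\otimes g_k)$ is unbiased and takes $O_k(1)$ passes.

The entries of $gg^\dagger-I$ are orthonormal random variables. The variance therefore splits exactly into one term per flattening, and is at most $2^{k-1}\sigma_1(C)^2\|T\|_F^2$.

**Removing the large singular values.** For $\partial_1\Delta$, one singular value has order $\sqrt d$ and the others are constant. We would like to remove such outliers and treat them separately. Each is a product of two tensors of lower order, which suggests induction.

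The difficulty is that removing an outlier from one flattening can create outliers in another. So we do not look for one tensor that is small in every flattening. We attach a separate control variate to each set of indices. The control variate for a set affects only the variance terms of its subsets. Working from large sets to small ones therefore terminates.

**The lower bound.** We hide a random matrix $A$ between the top left and right singular vectors of a flattening. The operator's value becomes a weighted trace of $A$. A pass reveals at most four matrix-vector products with $A$ or its transpose, even if we backpropagate through it. We take $A$ to be a Gaussian matrix plus a Gaussian multiple of the identity, and bound the variance that remains.

**Powers of the Laplacian.** Here the spectrum has several levels, and the general polynomial is too lossy. We choose $m$ random orthonormal bases and combine their vectors according to a Reed–Solomon code. All low-order variance terms then cancel exactly.

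**Scope.** We count passes through $u$. Choosing the directions takes time polynomial in $d^k$ and the number of passes, and does not involve $u$. The lower bound treats $u$ as a black box, so it does not apply to algorithms that inspect the weights.

### 1.2 Related work

**Randomized differential operators.** Hu, Shi, Karniadakis and Kawaguchi [HSKK24] apply Hutchinson's estimator to physics-informed networks and give a Gaussian estimator for $\Delta^2$. The estimator of [SHLK24] handles every operator. With importance sampling, its variance is at most $\|C\|_F^2\|T\|_F^2$.

Their obstruction for $\sum_i\partial_i^4$ concerns a single real direction $v$ with $\mathbb E\,v^{\otimes4}=C$, and our estimators do not have that form. A dense estimator for the trace of a tensor, which covers the first row of our table, appears in [VPK25]. For exact evaluation, see [GUW00, DSZW25].

**Trace estimation.** For the Laplacian, lower bounds of order $\varepsilon^{-2}$ are known for quadratic-form queries [WWZ14] and matrix-vector queries [WZZ22]. Treating a few directions exactly and sampling the rest is the idea behind Hutch++ [MMMW21]. That method deflates the unknown matrix, whereas we deflate the known operator. Meyer and Avron [MA23] express the variance of Kronecker-structured trace estimators through partial traces. Lemma 2 is a calculation of the same kind.

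**Complex directions.** Gunn [Gun26] sketches derivative tensors by Taylor-mode evaluation along random complex directions. His estimator has variance at most $4^k\|C\|_F^2\|T\|_F^2$ and does not need $C$ in advance. Liaw, Mehta, Velegkas and Zhou [LMVZ26] combine it with backpropagation. We use complex passes as in [Gun26], but let the directions depend on $C$. Appendix A applies importance sampling to his estimator.

**Other work.** Adaptivity is known to be useless for linear problems under a Gaussian prior [TWW88]. Theorem 1 combines this with a minimax argument in the manner of [Nov92, Mat93]. Flattening ranks are the classical lower bound on tensor rank [Lan12], and Theorem 2 is an approximate, randomized version of that bound. Randomized orthogonal arrays [Owe92] and randomly rotated rules [GM98] are standard ways to cancel low-order terms in numerical integration. Section 4.4 uses both.

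## 2 Preliminaries

Section 2.1 fixes notation, and Section 2.2 describes the model of computation.

### 2.1 Notation

Let $[k]=\{1,\dots,k\}$. Logarithms are natural. The notation $O_k$ hides factors that depend only on $k$.

**Tensors.** A tensor of order $k$ is an element of $(\mathbb C^d)^{\otimes k}$, and its $k$ index positions are called modes. The pairing $F\cdot T=\sum_\alpha F_\alpha T_\alpha$ involves no conjugation. We write $\|F\|_F$ for the Frobenius norm, and $\operatorname{sym}F$ for the average of $F$ over all permutations of its modes.

If $a$ is a tensor on some of the modes, then $F[a]$ is the tensor on the other modes obtained by pairing $F$ with $a$. Tensor products place each factor on its own modes. A tensor has rank at most $R$ if it is a sum of $R$ tensors of the form $v_1\otimes\dots\otimes v_k$.

**Flattenings.** For $B\subseteq[k]$, the matrix $F_{(B)}$ has rows indexed by the modes in $B$ and columns indexed by the rest. Write $s_i(M)$ for the $i$th singular value of a matrix, taken to be zero beyond its rank, and put $\|M\|=s_1(M)$. Define

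$$\sigma_i(F)=\max_{\emptyset\ne B\subsetneq[k]}s_i(F_{(B)}).$$

For tensors of order 1 we set $\sigma_i=0$.

### 2.2 Passes and machine learning

Fix $k\ge2$ and a real symmetric tensor $T=D^ku(x)$.

- A *pass* along $v\in\mathbb C^d$ returns $T\cdot v^{\otimes k}$.
- A *two-way pass* returns the vector $T[v^{\otimes(k-1)}]$. This is what backpropagation through a pass provides.

A pass expands each gate around its real input, so complex directions need only ordinary smoothness of the model.

Variable coefficients are constants once $x$ is fixed, and operators with terms of several orders can be treated one order at a time. The following fact explains our normalization. It is not used later.

**Fact.** *Let $u$ be a scalar-output feedforward network of depth $L$. Suppose its weight matrices have spectral norm at most $b$, and the first $k$ derivatives of its activation are bounded by $b$. Then $\|D^ku(x)\|_F$ is bounded in terms of $k,L,b$ alone.*

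*Proof.* View the $j$th derivative of a layer as a linear map from $(\mathbb R^d)^{\otimes j}$ to that layer. A weight matrix multiplies its operator norm by at most $b$.

Across an activation, Faà di Bruno's formula gives $O_k(1)$ terms. Each composes three maps: a tensor product of earlier derivative maps, the coordinatewise product map, and a diagonal matrix of norm at most $b$. The product map extracts the diagonal of a tensor, so it has norm 1. Induction on the layers bounds all the operator norms. For a scalar output, the operator norm is the Frobenius norm. ∎

## 3 The toolkit

Section 3.1 contains the tool behind our lower bounds. Section 3.2 defines sketches and computes variances along complex directions. Section 3.3 tracks singular values through the operations used by our estimators.

### 3.1 Gaussian inputs

The following lemma is standard [TWW88].

**Lemma 1.** *Let $Z\sim N(0,\Sigma)$ in $\mathbb R^N$, let $c\in\mathbb R^N$, and let $\mathcal X\subseteq\mathbb R^N$. A randomized algorithm adaptively observes a bounded number of values $x_1\cdot Z,x_2\cdot Z,\dots$, where the span of the $x_i$ always lies in $\mathcal X$. Then its output $\nu$ satisfies*

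$$\mathbb E\,|\nu-c\cdot Z|^2\ge\inf_{x\in\mathcal X}(c-x)^\top\Sigma(c-x).$$

*Proof.* Fix the algorithm's coins and write $Z=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Let $V_t$ be the span of $\Sigma^{1/2}x_1,\dots,\Sigma^{1/2}x_t$.

Given the first $t$ answers, the component of $\xi$ in $V_t$ is known, and its component in $V_t^\perp$ is standard Gaussian on that space. This follows by induction: those answers determine $x_{t+1}$, and the next answer reveals at most one more orthogonal coordinate.

At the end, the conditional variance of $c\cdot Z$ is the squared distance from $\Sigma^{1/2}c$ to $V_t$. This is at least the stated infimum, and no output has conditional squared error below the conditional variance. ∎

### 3.2 Sketches and complex directions

**Definition 1.** A random tensor $X$ is an *$(R,V)$-sketch* of $F$ if it always has rank at most $R$, its mean is $F$, and

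$$\mathbb E\,|(X-F)\cdot T|^2\le V\|T\|_F^2$$

for every complex tensor $T$. The last condition says that the covariance of $X$ has operator norm at most $V$.

**Lemma 2.** *Let $g_1,\dots,g_k$ be independent standard complex Gaussian vectors. Let $P_i=g_ig_i^\dagger$ and $N_i=P_i-I$ act on mode $i$. Write $g_B$, $P_B$ and $N_B$ for the tensor products over $i\in B$.*

1. *For any tensors $F^B$, indexed by $B\subseteq[k]$,*
$$\mathbb E\,\Big|\sum_B(N_BF^B)\cdot T\Big|^2\le\sum_B\big\|F^B_{(B)}\big\|^2\,\|T\|_F^2 .$$
2. *If $a$ is a unit tensor on the modes in $B$, then*
$$\mathbb E\big[\,|\bar g_B\cdot a|^2\,\|T[g_B]\|_F^2\,\big]\le2^{|B|}\|T\|_F^2 .$$

*Proof.* For the coordinates of one standard complex Gaussian vector,

$$\mathbb E[g_a\bar g_b\bar g_cg_e]=\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}.$$

So the entries of $N_i$ are centered and orthonormal in $L^2$. By independence, the entries of all the $N_B$ together form an orthonormal family.

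The coefficients of $(N_BF)\cdot T$ in this family are the entries of $T_{(B)}F_{(B)}^\top$. That matrix has Frobenius norm at most $\|T\|_F\|F_{(B)}\|$, which proves part 1.

For part 2, let $\tau$ range over the columns of $T_{(B)}$. The left side is $\sum_\tau\mathbb E\,|(P_Ba)\cdot\tau|^2$. Expand $P_B=\sum_{A\subseteq B}N_A$ and apply part 1, using $\|a_{(A)}\|\le1$. ∎

For example, let $K=\{2,\dots,k\}$. Then $P_KF=F[\bar g_K]\otimes g_K$ has rank one, and part 1 shows that it is a $(1,2^{k-1}\sigma_1(F)^2)$-sketch of $F$.

**Lemma 3.**

1. *Suppose $F$ has an $(R,V)$-sketch and $C=\operatorname{sym}F$ is real. Then an unbiased non-adaptive estimator achieves (1) with at most $2^kR(1+V/\varepsilon^2)$ passes.*
2. *Let $X,Y$ be independent $(R,V)$-sketches of $F,G$. Then $X\otimes Y$ is an $(R^2,\ V\|F\|_F^2+V\|G\|_F^2+V^2)$-sketch of $F\otimes G$.*

*Proof.* For symmetric $T$ we have $F\cdot T=C\cdot T$. The polarization identity gives

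$$T\cdot(v_1\otimes\dots\otimes v_k)=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;T\cdot\Big(\sum_is_iv_i\Big)^{\otimes k}.$$

So $X\cdot T$ takes at most $2^kR$ passes. Average $\lfloor V/\varepsilon^2\rfloor+1$ independent copies and take the real part.

For part 2, let $\Sigma_X,\Sigma_Y$ be the covariances. The covariance of $X\otimes Y$ is $\Sigma_X\otimes GG^\dagger+FF^\dagger\otimes\Sigma_Y+\Sigma_X\otimes\Sigma_Y$, where $F,G$ are viewed as vectors. ∎

### 3.3 Tame tensors

**Definition 2.** For an integer $t\ge1$, a tensor $F$ is *$t$-tame* if $\sigma_{t+1}(F)\le t$. Given such $F$ and $t$, and a set $\emptyset\ne B\subsetneq[k]$, write the singular value decomposition of $F_{(B)}$ as $F=\sum_i\lambda_i\,a_i\otimes b_i$, with $a_i$ on the modes in $B$. The terms with $\lambda_i>t$ are the *$B$-spikes* of $F$.

There are at most $t$ such spikes. After they are removed, the flattening has norm at most $t$.

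**Lemma 4.**

1. *If $a$ is a unit tensor on a proper subset of the modes, then $\sigma_i(F[a])\le\sigma_i(F)$ for all $i$.*
2. *The sum of a $t$-tame tensor and a $t'$-tame tensor is $(t+t')$-tame.*
3. *If $\lambda\,a\otimes b$ is a spike of a $t$-tame tensor, then $\lambda a$ and $\lambda b$ are $t$-tame, and the spike is $t^2$-tame.*

*Proof.* A flattening of $F[a]$ is a flattening of $F$ multiplied by the isometry $w\mapsto a\otimes w$. This proves part 1. Part 2 follows from Weyl's inequality $s_{t+t'+1}(M+M')\le s_{t+1}(M)+s_{t'+1}(M')$.

For part 3, we have $\lambda a=F[\bar b]$ and $\lambda b=F[\bar a]$, so both are $t$-tame by part 1. Any flattening of $a\otimes b$ is the Kronecker product of a flattening of $a$ and a flattening of $b$, where either may be a single row or column.

The spike's singular values are therefore $\lambda\mu_i\mu'_j$, where $\mu_i,\mu'_j\le1$ are the singular values of the two factors. Such a value exceeds $t$ only if $\lambda\mu_i>t$ and $\lambda\mu'_j>t$. This forces $i,j\le t$. ∎

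We will also contract with Gaussian vectors. Their norm is about $\sqrt d$, but they increase the singular values much less than that.

**Lemma 5.** *If $\sigma_{r+1}(F)\le\beta$ and $g$ is a standard complex Gaussian vector on mode 1, then*

$$\mathbb E\,\sigma_{2r+1}(F[\bar g])^4=O_k(\beta^4\log^2 2d).$$

*Proof.* We use the following inequality [Tro12, Theorem 1.5]. Let $M_i$ be complex $d_1\times d_2$ matrices with $\|\sum M_iM_i^\dagger\|\le\beta^2$ and $\|\sum M_i^\dagger M_i\|\le\beta^2$. Let $\gamma_i$ be independent real standard Gaussians. Then

$$\Pr\Big[\Big\|\sum_i\gamma_iM_i\Big\|\ge s\Big]\le(d_1+d_2)\,e^{-s^2/(2\beta^2)}.$$

Splitting into real and imaginary parts gives the same bound for standard complex Gaussians.

Fix a split of $\{2,\dots,k\}$ into nonempty sets $S,S'$. View the slices $F[e_i]$ as matrices $F_i$ with rows indexed by $S$. Placed side by side they form $F_{(S)}$, and stacked they form $F_{(\{1\}\cup S)}$.

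Let $\Pi$ project onto the top $r$ left singular vectors of the first matrix. Let $\Pi'$ project onto the top $r$ right singular vectors of the second. The matrices $M_i=(I-\Pi)F_i(I-\Pi')$ satisfy both hypotheses of the inequality. Also, $\sum\bar g_iF_i-\sum\bar g_iM_i$ has rank at most $2r$.

If $\beta=0$, all the $M_i$ vanish and we are done. Otherwise a union bound over the splits gives

$$\Pr[\sigma_{2r+1}(F[\bar g])\ge s]\le2^{k+1}d^k\,e^{-s^2/(2\beta^2)}.$$

Integrating this tail proves the lemma. ∎

## 4 Operator estimation

Section 4.1 states the problem and shows that linear non-adaptive estimators are optimal. Sections 4.2 and 4.3 prove the lower and upper bounds. Section 4.4 treats powers of the Laplacian.

### 4.1 The operator estimation problem

Let $C$ be a real symmetric tensor of order $k\ge2$. An algorithm is *$\varepsilon$-accurate* if it satisfies (1) for every real symmetric $T$. It may be randomized, adaptive, nonlinear and biased.

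- $Q(C,\varepsilon)$ is the smallest worst-case number of passes of an $\varepsilon$-accurate algorithm.
- $e_q(C)$ is the infimum of the accuracies achievable with $q$ passes.

Let $\mathcal X_q=\{\operatorname{Re}\sum_{t\le q}v_t^{\otimes k}:v_t\in\mathbb C^d\}$. For $X\in\mathcal X_q$, the value $X\cdot T$ can be computed in $q$ passes.

**Theorem 1.** *For every $C$ and $q$,*

$$e_q(C)^2=\inf_X\big\|\,\mathbb E\,(C-X)(C-X)^\top\big\|,$$

*where $X$ ranges over finitely supported random elements of $\mathcal X_q$, and tensors are viewed as vectors. In particular, linear non-adaptive estimators come arbitrarily close to the optimal accuracy.*

*Proof.* Call the right side $\eta$. The estimator $X\cdot T$ shows that $e_q(C)^2\le\eta$.

Let $\Sigma$ range over the compact convex set of positive semidefinite operators of trace 1 on the real symmetric tensors. The minimax theorem gives

$$\eta=\inf_X\max_\Sigma\ \mathbb E\,(C-X)^\top\Sigma(C-X)=\max_\Sigma\inf_{X\in\mathcal X_q}(C-X)^\top\Sigma(C-X).$$

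Draw $T\sim N(0,\Sigma)$ for a maximizing $\Sigma$, so that $\mathbb E\|T\|_F^2=1$. A pass along $v$ observes the pairings of $T$ with $\operatorname{Re}v^{\otimes k}$ and $\operatorname{Im}v^{\otimes k}$. After $q$ passes, the span of these tensors lies in $\mathcal X_q$, because complex scalars can be absorbed into the directions. By Lemma 1, every algorithm has mean squared error at least $\eta$. ∎

### 4.2 The lower bound

**Theorem 2.** *If an $\varepsilon$-accurate algorithm for $C$ makes at most $q$ two-way passes, then*

$$\varepsilon^2\ge\frac{\sigma_{8q+1}(C)^2}{16q+2}.$$

*Consequently $\Phi(C,\varepsilon)\le24q+2$.*

*Proof.* We first construct a random input, then bound what the algorithm learns about it.

**The input.** Put $n=8q+1$ and assume $\sigma_n(C)>0$. Choose a flattening that attains $\sigma_n(C)$, with $j$ modes on the row side. Write its real singular value decomposition as $C=\sum_i\lambda_i\,a_i\otimes b_i$.

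For $A\in\mathbb R^{n\times n}$, define

$$T_A=\operatorname{sym}\sum_{i,l\le n}A_{il}\,a_i\otimes b_l .$$

Then $\|T_A\|_F\le\|A\|_F$. Since $C$ is symmetric, $C\cdot T_A=\Lambda\cdot A$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Take $A=G+\gamma I$, where $\gamma$ and the entries of $G$ are independent standard Gaussians. Then $\mathbb E\|T_A\|_F^2\le n(n+1)$. For any real matrix $Y$,

$$\operatorname{Var}(Y\cdot A)=\|Y\|_F^2+(\operatorname{tr}Y)^2 .$$

**What a pass reveals.** Define vectors $a(v),b(v)\in\mathbb C^n$ by $a(v)_i=a_i\cdot v^{\otimes j}$ and $b(v)_l=b_l\cdot v^{\otimes(k-j)}$. Then

$$T_A\cdot v^{\otimes k}=a(v)^\top A\,b(v).$$

A two-way pass returns $1/k$ times the gradient of this polynomial in $v$. That gradient is determined by $A\,b(v)$ and $A^\top a(v)$.

Give the algorithm the real and imaginary parts of both vectors. After $q$ passes, every linear combination of its observations has the form $X\cdot A$ for a real matrix $X$ of rank at most $4q$.

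**The remaining variance.** Fix such an $X$ and put $Y=\Lambda-X$. Let $\Pi$ be the orthogonal projection onto a $(4q+1)$-dimensional subspace of $\ker X$. Since $I-\Pi$ has rank $4q$,

$$
\begin{aligned}
(4q+1)\lambda_n\le\operatorname{tr}(\Lambda\Pi)=\operatorname{tr}(Y\Pi)
&\le|\operatorname{tr}Y|+\sqrt{4q}\,\|Y\|_F\\
&\le\sqrt{4q+1}\,\sqrt{\operatorname{Var}(Y\cdot A)} .
\end{aligned}
$$

By Lemma 1, the algorithm's mean squared error is at least $(4q+1)\lambda_n^2$. By (1), it is at most $\varepsilon^2(8q+1)(8q+2)$. This proves the first claim. Taking $r=8q$ in the definition of $\Phi$ proves the second. ∎

**Remark.** The hard tensors are the derivatives of the polynomials $u(y)=T_A\cdot(y-x)^{\otimes k}/k!$. For these, one two-way pass determines $u$ and $\nabla u$ at any chosen point. The restriction of $u$ to a polynomial curve of degree $\ell$ is determined by $k\ell+1$ values. So the theorem also covers finite differences and, with a loss of $k\ell+1$, the higher-order jets of [SHLK24].

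### 4.3 Our estimators

**Theorem 3.** *For every $C$ and $\varepsilon>0$, there are unbiased non-adaptive $\varepsilon$-accurate estimators that use*

1. *$(r+2)^{O_k(1)}\big(1+\sigma_{r+1}(C)^2/\varepsilon^2\big)$ passes, for any chosen $r\ge0$; and*
2. *$O_k\big((\Phi(C,\varepsilon)+\log2d)^{k-1}\big)$ passes.*

*Proof of part 1.* Suppose first that $\sigma_{r+1}(C)=0$. Then $C$ is supported on a subspace of dimension at most $r$ in each mode, so it has rank at most $r^{k-1}$ and can be evaluated exactly.

Otherwise rescale so that $\sigma_{r+1}(C)=1$. Then $C$ is $(r+2)$-tame. By Lemma 3, it suffices to prove the following.

> For $t\ge2$, every $t$-tame tensor $F$ of order $k$ has a $(t^{O_k(1)},t^{O_k(1)})$-sketch.

Here $F$ need not be real or symmetric. We use induction on $k$. A tensor of order 1 is its own $(1,0)$-sketch. Below, "poly" means a quantity bounded by $t^{O_k(1)}$.

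**The control variates.** Let $K=\{2,\dots,k\}$. We define a tensor $D^B$ for each nonempty $B\subseteq K$, in decreasing order of size.

- $D^K$ is $F$ minus the sum of its $K$-spikes.
- For $B\ne K$, $D^B$ is minus the sum of the $B$-spikes of $\sum_{B\subsetneq A\subseteq K}D^A$.

By Lemma 4, $D^K$ is $(t+t^3)$-tame. Suppose all tensors defined before $D^B$ are $\tau$-tame. The sum used to define $D^B$ is then $2^k\tau$-tame, and we take its spikes with this parameter. Lemma 4 shows that $D^B$ is $(2^k\tau)^3$-tame.

There are fewer than $2^k$ steps. So every tameness parameter is poly, and so is the total number of spikes.

Put $F^B=\sum_{B\subseteq A\subseteq K}D^A$. This tensor is what remains after the $B$-spikes are removed at step $B$. Hence

$$\big\|F^B_{(B)}\big\|\le\text{poly}\qquad\text{for every nonempty }B\subseteq K. \tag{2}$$

**An estimator with small variance.** Let $H$ be the sum of all the spikes removed, so that $\sum_AD^A=F-H$. With the notation of Lemma 2, define

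$$Y=H+\sum_{\emptyset\ne A\subseteq K}P_AD^A .$$

Expanding $P_A=\sum_{B\subseteq A}N_B$ gives

$$Y=F+\sum_{\emptyset\ne B\subseteq K}N_BF^B .$$

So $Y$ has mean $F$. By (2) and Lemma 2, its covariance has norm at most poly.

**Reducing the rank.** The definition of $Y$ has three kinds of terms:

- the rank-one tensor $P_KD^K$;
- a term $\lambda\,a\otimes b$ for every spike; and
- a term $-(\bar g_B\cdot a)\,g_B\otimes\lambda b$ for every $B$-spike with $B\ne K$.

For each spike, $\lambda a$ and $\lambda b$ have order less than $k$ and are poly-tame by Lemma 4. By induction they have $(R,V)$-sketches with $R,V\le\text{poly}$. We draw fresh independent sketches for each use.

Replace a term of the second kind by $\lambda^{-1}$ times the tensor product of sketches of $\lambda a$ and $\lambda b$. Since $\lambda\ge1$, Lemma 3 shows that this adds variance at most

$$\lambda^{-2}(2V\lambda^2+V^2)\,\|T\|_F^2\le(2V+V^2)\,\|T\|_F^2 .$$

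In a term of the third kind, replace $\lambda b$ by its sketch. By Lemma 2, this adds variance at most

$$V\,\mathbb E\big[|\bar g_B\cdot a|^2\,\|T[g_B]\|_F^2\big]\le2^kV\|T\|_F^2 .$$

Given the $g_i$, all replacement errors are centered and independent. So the mean is unchanged and the variances add. There are poly terms, each now of rank at most $R^2$. This completes the induction. ∎

*Proof of part 2.* We prove the following by induction on $k$.

> For all integers $r\ge0$ and $n\ge\log2d$, every tensor $F$ of order $k$ has a $\big(c_k(r+n)^{k-1},\ c_k\sigma_{r+1}(F)^2/n\big)$-sketch, where $c_k$ depends only on $k$.

Order 1 is immediate. For $k\ge2$, put $\beta=\sigma_{r+1}(F)$.

**The first mode.** Let $a_1,\dots,a_r$ be the top left singular vectors of $F_{(\{1\})}$, taking all of them if $r>d$. Write

$$F=\sum_ia_i\otimes F[\bar a_i]+G .$$

Then $\|G_{(\{1\})}\|\le\beta$. Also $\sigma_{r+1}(G)\le\beta$, because $G$ is obtained from $F$ by applying a projection to one mode.

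Draw independent standard complex Gaussian vectors $h_1,\dots,h_n$ and set

$$Y=\sum_ia_i\otimes F[\bar a_i]+\frac1n\sum_{t=1}^nh_t\otimes G[\bar h_t].$$

By Lemma 2, $Y$ has mean $F$ and covariance of norm at most $\beta^2/n$.

**The other modes.** Replace each $F[\bar a_i]$ by an inductive sketch with parameters $(r,n)$. Replace each $G[\bar h_t]$ by one with parameters $(2r,n)$. Draw these independently given the $h_t$. The resulting rank is at most

$$(r+n)\,c_{k-1}(2r+n)^{k-2}=O_k\big((r+n)^{k-1}\big).$$

By part 1 of Lemma 4, the added variance is at most

$$\frac{c_{k-1}}n\left(\beta^2\sum_i\|T[a_i]\|_F^2+\frac1n\,\mathbb E\big[\sigma_{2r+1}(G[\bar h_1])^2\,\|T[h_1]\|_F^2\big]\right).$$

The sum is at most $\|T\|_F^2$, since the $a_i$ are orthonormal. The fourth-moment formula in the proof of Lemma 2 gives $\mathbb E\|T[h_1]\|_F^4\le2\|T\|_F^4$. By Cauchy–Schwarz and Lemma 5, the expectation is $O_k(\beta^2\log2d)\,\|T\|_F^2$.

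Since $n\ge\log2d$, the total variance is $O_k(\beta^2/n)\,\|T\|_F^2$. This completes the induction.

Finally, take $r$ attaining $\Phi(C,\varepsilon)$, take $n=\lceil c_k\sigma_{r+1}(C)^2/\varepsilon^2+\log2d\rceil$, and apply Lemma 3. ∎

**Corollary.** *For a family of operators $(C_d)$ of fixed order, the following are equivalent.*

1. *For some $\varepsilon>0$, $Q(C_d,\varepsilon)$ is bounded in $d$.*
2. *For some $r$, $\sigma_{r+1}(C_d)$ is bounded in $d$.*
3. *$Q(C_d,\varepsilon)=O(1+\varepsilon^{-2})$, uniformly in $d$ and $\varepsilon$.*

*Proof.* Theorem 2 shows that 1 implies 2. Part 1 of Theorem 3 shows that 2 implies 3, which clearly implies 1. ∎

For example, suppose that the coefficients are bounded and each variable appears in boundedly many terms. Then every flattening has bounded absolute row and column sums, so $\sigma_1(C_d)$ is bounded. Thus all local operators on a bounded-degree graph have dimension-free estimators.

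The first two rows of the table in Section 1.1 follow in the same way.

- For $\sum_i\partial_i^k$, each flattening has $d$ singular values equal to 1.
- For $\partial_1\Delta$, the rows of $C_{(\{1\})}$ are orthogonal. One has norm $\sqrt{d+8}/3$, and the other $d-1$ have norm $\sqrt2/3$.

Both operators can be evaluated exactly in $O(d)$ passes. Together with Theorems 2 and 3, this gives matching bounds.

**Remark.** The exponent in part 2 of Theorem 3 is optimal for $k=3$. In that case $\Phi\le d$ always. The set $\mathcal X_q$ is a polynomial image of $\mathbb R^{2dq}$, so its closure has dimension at most $2dq$. If $q\le d^2/12$, this is less than $\binom{d+2}3$, and some $C$ has positive distance from $\mathcal X_q$. Theorem 1 then gives $e_q(C)>0$. Hence $Q(C,\varepsilon)>\lfloor d^2/12\rfloor$ for all small enough $\varepsilon$.

### 4.4 Powers of the Laplacian

The coefficient tensor of $\Delta^m$ is $C=\operatorname{sym}(I^{\otimes m})$, which has order $2m$.

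**Theorem 4.** *For all $m,d\ge1$ and $\varepsilon>0$,*

$$1+Q(\Delta^m,\varepsilon)=\Theta_m\!\left(\min\left\{d^m,\ \min_{0\le\ell<m}\Big(d^\ell+\frac{d^{m-\ell-1}}{\varepsilon^2}\Big)\right\}\right).$$

*The upper bound is achieved by unbiased non-adaptive estimators. The lower bound holds for two-way passes.*

*Proof.* The tensor $I^{\otimes m}$ has rank at most $d^m$, so $O_m(d^m)$ passes evaluate $\Delta^m$ exactly. If $d<2m$, both sides are $\Theta_m(1)$. Assume from now on that $d\ge2m$.

**The estimator.** Fix $0\le\ell<m$ and a prime $p\in[d,2d]$. We sketch $I^{\otimes m}$ in dimension $p$. Dropping the last $p-d$ coordinates of every vector then gives a sketch in dimension $d$ with the same parameters.

For each $i\in[m]$, draw an independent Haar-random orthonormal basis $(v_{i,z})_{z\in\mathbb F_p}$ of $\mathbb C^p$. Put

$$W_{i,z}=p\,v_{i,z}v_{i,z}^\dagger,\qquad\Gamma_{i,z}=W_{i,z}-I .$$

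Then $\sum_z\Gamma_{i,z}=0$, and $\Gamma_{i,z}$ is the orthogonal projection of $W_{i,z}$ onto the traceless matrices.

Let $f$ range over the $p^\ell$ polynomials over $\mathbb F_p$ of degree less than $\ell$. For $\ell=0$, this means only the zero polynomial. Define

$$X=p^{-\ell}\sum_f\bigotimes_{i=1}^mW_{i,f(i)} .$$

This tensor has rank at most $p^\ell$ and mean $I^{\otimes m}$.

**The variance.** Expanding each factor gives

$$X-I^{\otimes m}=\sum_{\emptyset\ne S\subseteq[m]}Z_S\otimes I^{\otimes([m]\setminus S)},\qquad Z_S=p^{-\ell}\sum_f\bigotimes_{i\in S}\Gamma_{i,f(i)} .$$

If $|S|\le\ell$, the tuple $(f(i))_{i\in S}$ is uniform on $\mathbb F_p^S$. The sum factors, and $Z_S=0$.

If $|S|>\ell$, distinct polynomials give distinct tuples. So the tensors $\bigotimes_{i\in S}W_{i,f(i)}$ are pairwise orthogonal, each with squared norm $p^{2|S|}$. Since $Z_S$ is an orthogonal projection of their average,

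$$\|Z_S\|_F^2\le p^{2|S|-\ell}.$$

The tensor $Z_S$ lies in a tensor product of $|S|$ copies of the traceless matrices, a space of dimension $(p^2-1)^{|S|}$. Its law is invariant under conjugating each factor by its own unitary. This representation is irreducible, so by Schur's lemma the second moment of $Z_S$ is a multiple of the identity on that space. For every tensor $T'$,

$$\mathbb E\,|Z_S\cdot T'|^2\le\frac{p^{2|S|-\ell}}{(p^2-1)^{|S|}}\|T'\|_F^2\le(4/3)^m\,p^{-\ell}\,\|T'\|_F^2 .$$

Apply this to $T'=T[I^{\otimes([m]\setminus S)}]$, whose squared norm is at most $p^{m-|S|}\|T\|_F^2\le p^{m-\ell-1}\|T\|_F^2$. Summing over $S$ with Cauchy–Schwarz shows that $X$ is a $(p^\ell,O_m(p^{m-2\ell-1}))$-sketch. Lemma 3 now gives $O_m(d^\ell+d^{m-\ell-1}/\varepsilon^2)$ passes.

**The singular values.** We claim that for $1\le j\le m$,

$$\sigma_{\binom dj}(C)^2\ge c_m\,d^{m-j}, \tag{3}$$

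where $c_m>0$ depends only on $m$.

Let $h$ be a real linear combination of the tensors $\operatorname{sym}(e_{i_1}\otimes\dots\otimes e_{i_j})$ with distinct indices. These span a space of dimension $\binom dj$. Every such $h$ is symmetric, and contracting any two of its modes gives zero.

The tensor $C$ is the average, over perfect matchings of its $2m$ modes, of the tensor that places $I$ on each matched pair. In $C[h]$, a matching that joins two modes of $h$ contributes zero. Every other matching contributes a permutation of $Z=h\otimes I^{\otimes(m-j)}$, and such matchings exist because $j\le m$. Since $C[h]$ is symmetric,

$$C[h]=\kappa\operatorname{sym}Z$$

for some $\kappa>0$ depending only on $m$ and $j$.

Now $\|\operatorname{sym}Z\|_F^2$ is the average of $Z\cdot\pi Z$ over permutations $\pi$ of the modes. In each such pairing, the copies of $I$ form cycles, together with paths that end at modes of the two copies of $h$.

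- If some path joins a copy of $h$ to itself, the pairing is zero.
- Otherwise it equals $d^{\#\text{cycles}}\|h\|_F^2$.

All terms are therefore nonnegative, and the identity permutation contributes $d^{m-j}\|h\|_F^2$. So $\|C[h]\|_F^2\ge c_md^{m-j}\|h\|_F^2$ on a space of dimension $\binom dj$. This proves (3).

**The lower bound.** Fix $r\ge0$. If $r\ge\binom dm$, then $r=\Omega_m(d^m)$. Otherwise let $\ell\ge0$ be the least integer with $r<\binom d{\ell+1}$. Then $\ell<m$ and $r+1\ge\binom d\ell=\Omega_m(d^\ell)$. By (3), $\sigma_{r+1}(C)^2\ge c_md^{m-\ell-1}$.

In both cases, $1+r+\sigma_{r+1}(C)^2/\varepsilon^2$ is at least a constant multiple of the minimum in the theorem. Theorem 2 finishes the proof. ∎

At $\varepsilon=1$, the minimum is of order $d^{\lfloor m/2\rfloor}$. For $m\ge3$, the dependence between directions is essential for this rate. By (3) with $j=1$ and Theorem 2, any unbiased estimator with $O_m(1)$ passes has worst-case variance $\Omega_m(d^{m-1})\|T\|_F^2$ for large $d$. Averaging independent copies of it requires $\Omega_m(d^{m-1}/\varepsilon^2)$ passes.

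## A Supplement: operators of large order

The constants in Theorem 3 grow quickly with $k$. For large $k$, it is useful to have a bound with no dependence on the order. The following proposition removes the factor $4^k$ from the estimator of [Gun26] when $C$ is known in advance.

**Proposition 6.** *For every $k$ and every nonzero $C$, a single pass gives an unbiased estimate of $C\cdot T$ with variance at most $\|C\|_F^2\|T\|_F^2$.*

*Proof.* Let $\psi$ be a uniformly random unit vector in $\mathbb C^d$, and let $N=\binom{d+k-1}k$. Then $N\,\mathbb E(\psi\psi^\dagger)^{\otimes k}$ is the projection onto the symmetric tensors ([Har13, Proposition 6]; [Gun26, Theorem 1]). So for real symmetric $F,G$,

$$N\,\mathbb E\Big[(F\cdot\psi^{\otimes k})\,\overline{(G\cdot\psi^{\otimes k})}\Big]=F\cdot G. \tag{4}$$

By (4), $N|C\cdot\psi^{\otimes k}|^2/\|C\|_F^2$ is a probability density on the unit sphere, and it is positive almost everywhere. Draw $\psi$ from this density and compute

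$$\nu=\|C\|_F^2\,\frac{T\cdot\psi^{\otimes k}}{C\cdot\psi^{\otimes k}} .$$

Two more uses of (4) give $\mathbb E\,\nu=C\cdot T$ and $\mathbb E|\nu|^2=\|C\|_F^2\|T\|_F^2$. Output the real part of $\nu$. ∎
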